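# A weak-to-strong principle and a solvability criterion for split hierarchical optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of consistent split hierarchical optimization problems admit a convergent method at all. Methods are deterministic and see the data through oracles, but are otherwise arbitrary. Suppose that the linear operator is defined on a separable Hilbert space and has a kernel of dimension at least two, and let the first problem range over all unconstrained convex 1-Lipschitz problems. For any class of second problems with closed convex solution sets, we prove that a weakly convergent method exists only if a strongly convergent one does. If moreover the operator is compact and the second problems are hierarchical, such a method exists if and only if their optimal values can be approximated by numbers that are eventually upper bounds. In that case the subgradient-splitting algorithm, with an explicit step-size rule, converges weakly. As an application, on a separable domain of dimension at least four, the problem with metric projections admits a convergent method exactly when the operator is surjective or has rank at most one.

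*2020 Mathematics Subject Classification.* 47J25, 47N10, 68Q32, 90C25.

*Key words and phrases.* Split hierarchical optimization, cutter, weak-to-strong principle, oracle, locking sequence.

## 1. Introduction

A hierarchical optimization problem has the form

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{Fix}(T),$$

where $f$ is a convex function and $T$ is an operator on a real Hilbert space. If $T$ is nonexpansive and $f$ is smooth and strongly convex, the hybrid steepest descent method of Yamada [17] solves it. For a merely convex $f$, convergence theorems rely on further hypotheses. A typical one is the summability condition of Attouch and Czarnecki [2], versions of which still underlie the most recent results [6]. Zhang et al. [18] showed that, without such hypotheses, zero-respecting first-order methods cannot approximate the optimal value within a prescribed number of steps. This does not decide what can be achieved in the limit.

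In a split problem, two problems on spaces $\mathcal H_1$ and $\mathcal H_2$ are linked by a bounded linear operator $A$. The model began with split feasibility [8] and was extended to fixed points [10] and variational inequalities [9, 1]. Nimana and Petrot [14] introduced the *split hierarchical optimization problem* (SHOP): find

$$x^*\in\operatorname*{arg\,min}_{x\in\operatorname{Fix}(T)}f(x)\quad\text{such that}\quad Ax^*\in\operatorname*{arg\,min}_{y\in\operatorname{Ran}(A)\cap\operatorname{Fix}(S)}g(y).$$

Write $f^*$ and $g^*$ for the two optimal values. Their subgradient-splitting iteration, with a constant parameter $\gamma$, reads

$$\begin{aligned}z_k&=SAx_k-\alpha_kd_k, && d_k\in\partial g(SAx_k),\\ y_k&=x_k+\gamma A^*(z_k-Ax_k),\\ x_{k+1}&=Ty_k-\alpha_kc_k, && c_k\in\partial f(Ty_k).\end{aligned}\tag{1.1}$$

They proved weak convergence for summable step sizes under the hypothesis

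$$f(Tx)\ge f^*\quad\text{and}\quad g(SAx)\ge g^*\qquad\forall x\in\mathcal H_1,\tag{1.2}$$

provided that the iterates turn out to be bounded and to satisfy $\|x_{k+1}-x_k\|=o(\alpha_k)$.

It is natural to ask what should replace these hypotheses, whether a different algorithm could succeed on more problems, and whether weak convergence is really easier to obtain than strong convergence. We study these questions for arbitrary classes of problems and all deterministic oracle methods, with $\mathcal H_1$ separable. Call a class *estimable* if some method produces numbers that converge to the optimal value and are eventually upper bounds for it. This is an asymptotic form of (1.2). Let the first problem range over an estimable class containing all unconstrained convex 1-Lipschitz problems. Our results, for consistent problems, are the following.

1. **Weak-to-strong principle (Theorem 3.1).** Let $\dim\ker A\ge2$, and let the second problem range over any class with closed convex solution sets, given by oracles of any kind. If some method converges weakly, then some method converges strongly.
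2. **Solvability criterion (Theorem 4.2).** If, in addition, $A$ is compact and the second problems are hierarchical, then a weakly convergent method exists if and only if their class is estimable. In that case (1.1) converges weakly under the step-size rule of Algorithm 4.1, with no hypothesis on the iterates.
3. **Classification of operators (Theorem 5.1).** Let $\dim\mathcal H_1\ge4$. The class of all SHOPs with metric projections $T$ and $S$ admits a weakly convergent method if and only if $A$ is surjective or has rank at most one.

The closest earlier result to the first statement is the weak-to-strong principle of Bauschke and Combettes [3]. It starts from a Fejér-monotone method, whose steps supply half-spaces containing the solutions. We assume nothing about the form of the method, and we extract the required outer approximations from the bare fact that it converges. In exchange we need the split structure, and our construction is not efficient.

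Several ideas come from elsewhere. The main device adapts the locking sequences of Blum and Blum [5] from inductive inference. Discarding refuted guesses one after another is the usual technique of computation with finitely many mind changes [7]. The description of fixed point sets by enumerated half-spaces appears in Neumann [13], and our adversaries are resisting oracles in the sense of [12]. The sufficiency proof in Section 4 uses quasi-Fejér analysis [11] and a test reminiscent of Polyak's switching method [15].

## 2. Mathematical preliminaries and problem formulation

### 2.1. Mathematical preliminaries

All spaces are real Hilbert spaces, and $P_C$ is the metric projection onto $C$. An operator $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Equivalently,

$$\|Tx-z\|^2+\|Tx-x\|^2\le\|x-z\|^2.\tag{2.1}$$

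Its fixed point set is then closed and convex. It satisfies the *demiclosed principle* if $x_k\rightharpoonup x$ and $Tx_k-x_k\to0$ imply $Tx=x$. Firmly nonexpansive operators with a fixed point have both properties.

**Proposition 2.1** (see [4]).

(i) *Suppose that $\|x_k-q\|$ converges for every $q$ in a nonempty set $C$, and that all weak cluster points of $\{x_k\}$ lie in $C$. Then $\{x_k\}$ converges weakly to a point of $C$.*

(ii) *If closed convex sets $B_n$ decrease to $B\ne\emptyset$, then $P_{B_n}x\to P_Bx$ for every $x$.*

(iii) *If nonnegative sequences satisfy $a_{k+1}+b_k\le(1+\varepsilon_k)a_k+\delta_k$ with $\sum(\varepsilon_k+\delta_k)<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$.*

We also use the following consequence of compactness. If nonempty weakly compact sets $Z_n$ decrease to $Z$, then $Z\ne\emptyset$, and every weakly open set containing $Z$ contains $Z_n$ for large $n$. Hence

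$$\bigcap_n\overline{\operatorname{conv}}\,Z_n=\overline{\operatorname{conv}}\,Z\qquad\text{and}\qquad\max_{Z_n}\psi\downarrow\max_Z\psi\tag{2.2}$$

for every function $\psi$ that is weakly continuous on $Z_1$.

### 2.2. Problem formulation

Throughout, $\mathcal H_1$ is separable, $\{a_i\}$ is a fixed dense sequence in $\mathcal H_1$, and $A:\mathcal H_1\to\mathcal H_2$ is a fixed, known bounded linear operator.

As in [14], $T$ and $S$ are cutters satisfying the demiclosed principle. The functions $f$ and $g$ are continuous and convex, with subdifferentials bounded on bounded sets. They come with subgradient selections $f'$ and $g'$, which are part of the data.

The *first problem* $F=(T,f)$ and the *second problem* $G=(S,g)$ have the solution sets

$$\Gamma_F=\{x\in\operatorname{Fix}(T):f(x)=f^*\},\qquad\Gamma_G=\{x\in\mathcal H_1:Ax\in\operatorname{Fix}(S),\ g(Ax)=g^*\}.$$

Both sets are assumed to be nonempty. The solution set of the SHOP is $\Gamma=\Gamma_F\cap\Gamma_G$, and the pair $(F,G)$ is *consistent* if $\Gamma\ne\emptyset$. The oracle of $F$ returns $(Tx,f(x),f'(x))$ at $x$, and that of $G$ returns $(Sy,g(y),g'(y))$ at $y$.

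**Definition 2.1.** A *method* produces an infinite sequence of outputs and makes finitely many oracle calls before each of them. Each call and each output is an arbitrary function of the earlier answers. The method *converges weakly (strongly) on* $\mathcal F\times\mathcal G$ if, for every consistent pair with $F\in\mathcal F$ and $G\in\mathcal G$, its outputs converge weakly (strongly) to a point of $\Gamma$.

By repeating outputs and inserting idle calls, we may assume that a method runs in *rounds*, each consisting of one call to each oracle followed by one output. We extend it arbitrarily to histories on which it was not defined.

**Definition 2.2.** A class $\mathcal G$ of second problems is *estimable* if some method, using only the oracle of $G$, outputs real numbers $v_k$ such that, for every $G\in\mathcal G$,

$$v_k\to g^*\qquad\text{and}\qquad v_k\ge g^*\ \text{ for all sufficiently large }k.$$

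The threshold may depend on $G$ and need not be known. Estimable classes of first problems are defined in the same way, with estimates $u_k$ of $f^*$.

**Example 2.1.** The classes defined by the two inequalities in (1.2) are estimable. Take $u_k=\min_{i\le k}f(Ta_i)$ and $v_k=\min_{i\le k}g(SAa_i)$. These converge to $f^*$ and $g^*$ because, by (2.1), $T$ and $S$ are continuous at their fixed points.

In particular, the class of all first problems $(P_C,f)$ is estimable. So is its subclass

$$\mathcal F_0=\{(I,f):f\text{ is convex and 1-Lipschitz and has a minimizer}\},$$

in which all subgradient selections are allowed.

For $u,v\in\mathbb R\cup\{+\infty\}$, let $C_n^F(u)$ be the set of $x\in\mathcal H_1$ satisfying, for all $i\le n$,

$$\langle a_i-Ta_i,x-Ta_i\rangle\le0,\qquad f(a_i)+\langle f'(a_i),x-a_i\rangle\le u.$$

Let $C_n^G(v)$ be the set of $x\in\mathcal H_1$ satisfying, for all $i\le n$,

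$$\langle Aa_i-SAa_i,Ax-SAa_i\rangle\le0,\qquad g(Aa_i)+\langle g'(Aa_i),Ax-Aa_i\rangle\le v.$$

Each of these closed convex sets is determined by $n$ calls.

**Lemma 2.1.** *We have*

$$\bigcap_nC_n^F(u)=\{x\in\operatorname{Fix}(T):f(x)\le u\},\qquad\bigcap_nC_n^G(v)=\{x:Ax\in\operatorname{Fix}(S),\ g(Ax)\le v\}.$$

*Proof.* The inclusions $\supset$ are immediate. Let $x\in\bigcap_n C_n^F(u)$, and let $a_i\to x$ along a subsequence. The first inequality gives $\|a_i-Ta_i\|\le\|a_i-x\|\to0$, so $Tx=x$. The second gives $f(x)\le u$ in the limit. The argument for $G$ is the same. □

## 3. A weak-to-strong principle for arbitrary methods

In this section the second problem need not be hierarchical. An *abstract second problem* $G$ consists of an oracle, that is, any map from questions to answers, and a nonempty closed convex set $\Gamma_G\subset\mathcal H_1$. We impose one condition on a class $\mathcal G$ of such problems.

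**Assumption 3.1.** *There is a two-dimensional subspace $E\subset\mathcal H_1$ such that $\Gamma_G+E=\Gamma_G$ for every $G\in\mathcal G$.*

**Remark 3.1.** In a split problem, $\Gamma_G$ is the preimage under $A$ of a subset of $\mathcal H_2$. Hence Assumption 3.1 holds for every class when $\dim\ker A\ge2$.

Fix a method $\mathsf M$ that converges weakly on $\mathcal F_0\times\mathcal G$, and fix $G\in\mathcal G$. Put $X=E^\perp$ and write points of $\mathcal H_1$ as $(\xi,s,t)\in X\times\mathbb R^2$. Then $\Gamma_G=Y\times\mathbb R^2$, where $Y\subset X$ is nonempty, closed and convex. Put $e=(0,0,1)$.

We shall learn about $Y$ by running $\mathsf M$ against invented first problems. The coordinate $s$ records the reaction of $\mathsf M$. The coordinate $t$ is used to keep $\mathsf M$ from ever querying a minimizer of the invented function.

Let $\mathcal L$ be the set of affine functions $\langle a,\cdot\rangle+b$, where $b\in\mathbb Q$, $\|a\|\le1$, and $a$ lies in a fixed countable dense $\mathbb Q$-linear subspace of $\mathcal H_1$. If $K$ is compact and convex and $q\notin K$, some member of $\mathcal L$ is positive at $q$ and negative on $K$. A *model* is a maximum of finitely many members of $\mathcal L$. Models are convex, 1-Lipschitz and weakly continuous. Fix a subgradient selection for each model.

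A *script* is a finite sequence $\sigma=(\varphi_1,\dots,\varphi_n)$ of models. There are countably many scripts. To *play* $\sigma$, run $\mathsf M$ for $n$ rounds with the true oracle of $G$. Answer its $i$-th call $q_i$ to the first oracle as the problem $(I,\varphi_i)$ would, except that a repeated question receives its earlier answer. The script is *legal* if

$$\varphi_1\le\dots\le\varphi_n\qquad\text{and}\qquad\varphi_n(q_i)=\varphi_i(q_i)>0\quad(i\le n).$$

Put $\varphi_\sigma=\varphi_n$, and let $s(\sigma)$ be the $s$-coordinate of the $n$-th output. The empty script is legal, with $\varphi_\sigma\equiv-1$ and $s(\sigma)=0$. Finitely many calls to $G$ determine $s(\sigma)$ and whether $\sigma$ is legal. An infinite script is legal if all its initial segments are legal.

**Lemma 3.1.** *Let $(\varphi_i)$ be an infinite legal script, and put $K_\infty=\{x:\varphi_i(x)\le0\ \forall i\}$. If $K_\infty$ meets $\Gamma_G$, then the outputs of the play converge weakly to a point of $K_\infty\cap\Gamma_G$.*

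*Proof.* All the $\varphi_i$ agree at $q_1$. Hence $\varphi=\max\{0,\sup_i\varphi_i\}$ is finite, convex and 1-Lipschitz, and $\arg\min\varphi=K_\infty$. Since $\varphi\ge\varphi_i$ with equality at $q_i$, every answer given is a value and a subgradient of $\varphi$. So the play is the run of $\mathsf M$ on a consistent pair in $\mathcal F_0\times\mathcal G$. □

**Lemma 3.2.** *Let $\sigma$ be legal and $\delta>0$. Let $K$ be a nonempty compact convex set on which $\varphi_\sigma<0$ and whose translates $K+\tau e$, $\tau\in\mathbb R$, are pairwise disjoint. Then there are $\tau\in[-\delta,\delta]$ and an infinite legal extension of $\sigma$ such that all its models are negative on $K+\tau e$ and $K_\infty=K+\tau e$.*

*Proof.* List $\mathcal L$ as $\lambda_1,\lambda_2,\dots$, with every member occurring infinitely often. We maintain a legal script of length $n$ and a nondegenerate compact interval $J_n\subset[-\delta,\delta]$ such that $\varphi_n<0$ on $K+J_ne$. Initially we take $\sigma$ and a small interval around $0$.

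Let $q$ be the next call to the first oracle. It lies in at most one translate of $K$. Choose $\tau'\in\operatorname{int}J_n$ with $q\notin K+\tau'e$, and choose $\ell\in\mathcal L$ positive at $q$ and negative on $K+\tau'e$. Then $\ell<0$ on $K+J_{n+1}e$ for some nondegenerate compact interval $J_{n+1}\subset J_n$ of length at most $2^{-n}$.

Put $\lambda=\lambda_{n+1}$ if that function is negative on $K+J_{n+1}e$, and $\lambda=\ell$ otherwise. Define

$$\varphi_{n+1}=\max\{\varphi_n,\varepsilon\ell,\varepsilon\lambda\}.$$

Since the values $\varphi_n(q_1),\dots,\varphi_n(q_n)$ are positive, they are unchanged for a sufficiently small rational $\varepsilon\in(0,1]$. Also $\varphi_{n+1}(q)>0$. So the longer script is legal, and $\varphi_{n+1}<0$ on $K+J_{n+1}e$.

Let $\{\tau\}=\bigcap J_n$. All the models are negative on $K+\tau e$. If $x\notin K+\tau e$, some $\lambda\in\mathcal L$ is positive at $x$ and negative on $K+J_ne$ for all large $n$. A positive multiple of it is eventually included, so $x\notin K_\infty$. □

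For a legal script $\sigma$, define

$$U_\sigma=\{\xi\in X:\ \varphi_\sigma(\xi,-1,t)<0\text{ and }\varphi_\sigma(\xi,1,t)<0\text{ for some }t\in(-1,1)\}.$$

This set is convex and weakly open. A *jump* of $\sigma$ is a legal extension $\sigma'$ with $|s(\sigma')-s(\sigma)|>1/2$. Put

$$Z_\sigma=U_\sigma\setminus\bigcup\{U_{\sigma'}:\sigma'\text{ is a jump of }\sigma\}.$$

The next lemma is the key step. It covers $Y$ from inside by sets whose points can only be ruled out, never ruled in, by further oracle calls.

**Lemma 3.3.**

(i) *Every $y\in Y$ belongs to $Z_\sigma$ for some legal $\sigma$.*

(ii) *If $\sigma$ is legal and $U_\sigma\cap Y\ne\emptyset$, then $Z_\sigma\subset Y$.*

*Proof.* (i) Suppose not. The empty script $\sigma_0$ has $U_{\sigma_0}=X$. Inductively we obtain legal scripts $\sigma_m$ such that $y\in U_{\sigma_m}$ and $\sigma_{m+1}$ is a jump of $\sigma_m$. Their union is an infinite legal script.

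The compact sets $\{t\in[-1,1]:\varphi_{\sigma_m}(y,0,t)\le0\}$ are nonempty and, for $m\ge1$, decreasing. Hence $K_\infty$ contains a point $(y,0,t)$, which lies in $\Gamma_G$. By Lemma 3.1 the numbers $s(\sigma_m)$ converge. This contradicts $|s(\sigma_{m+1})-s(\sigma_m)|>1/2$.

(ii) Let $\xi\in U_\sigma\setminus Y$. Join $\xi$ to a point of $U_\sigma\cap Y$ by a segment, and let $y$ be the first point of $Y$ on it. Then $y\in U_\sigma$, $y\neq\xi$ and $[\xi,y]\cap Y=\{y\}$. Let $t'$ and $t$ witness $\xi\in U_\sigma$ and $y\in U_\sigma$, respectively. Choose $s^*\in\{-1,1\}$ with $|s^*-s(\sigma)|\ge1$, and consider the triangle

$$K=\operatorname{conv}\{(\xi,-1,t'),\ (\xi,1,t'),\ (y,s^*,t)\}.$$

By convexity, $\varphi_\sigma<0$ on $K$. On $K$ the last coordinate is determined by the $X$-component, so the translates of $K$ along $e$ are disjoint.

Apply Lemma 3.2 with $0<\delta<1-|t'|$. The resulting set $K_\infty=K+\tau e$ meets $\Gamma_G$ only at $(y,s^*,t+\tau)$. By Lemma 3.1, $s(\sigma')\to s^*$ along the initial segments $\sigma'$ of the extension. So one of them is a jump of $\sigma$. The number $t'+\tau$ witnesses $\xi\in U_{\sigma'}$, and therefore $\xi\notin Z_\sigma$. □

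**Theorem 3.1.** *Let $\mathcal G$ be any class of abstract second problems satisfying Assumption 3.1, and let $\mathcal F\supset\mathcal F_0$ be an estimable class of first problems. Suppose that some method converges weakly on $\mathcal F\times\mathcal G$. Then there is a method that outputs nonempty weakly compact convex sets $B_n\subset\mathcal H_1$ such that, for every consistent pair, there is $n_0$ with*

$$B_{n_0}\supset B_{n_0+1}\supset\cdots\qquad\text{and}\qquad\emptyset\ne\bigcap_{n\ge n_0}B_n\subset\Gamma.$$

*Consequently the method with outputs $P_{B_n}0$ converges strongly on $\mathcal F\times\mathcal G$.*

*Proof.* Let $\mathsf M$ be the given method and $(F,G)$ a consistent pair. Let $x_k\rightharpoonup\bar x\in\Gamma$ be the outputs of $\mathsf M$ on this pair, and let $u_k$ be the estimates of $f^*$. Fix an enumeration of the scripts.

A *guess* is a triple $\nu=(\sigma,\theta,N)$, where $\sigma$ is a script, $\theta\in\mathbb Q\cap(-1,1)$ and $N\in\mathbb N$. Define the weakly compact set

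$$W_\nu=\{x=(\xi,s,t):\ \|x\|\le N,\ \ \varphi_\sigma(\xi,\pm1,\theta)\le-1/N\}.$$

If $\sigma$ is legal, then $W_\nu\subset U_\sigma\times\mathbb R^2$.

Put $Z_{\nu,n}=\emptyset$ if $\sigma$ is illegal, or if $x_k\notin W_\nu$ for some $k$ with $N\le k\le n$. Otherwise put

$$Z_{\nu,n}=\Big(W_\nu\cap C_n^F\big(\min_{N\le k\le n}u_k\big)\Big)\setminus\bigcup_{\sigma'}\big(U_{\sigma'}\times\mathbb R^2\big).$$

Here $\sigma'$ runs over the jumps of $\sigma$ among the first $n$ scripts, and $\min\emptyset=+\infty$. These sets are weakly compact and decrease with $n$. Each is determined by finitely many oracle calls. Let $Z_\nu=\bigcap_nZ_{\nu,n}$.

*Every $Z_\nu$ is contained in $\Gamma$.* Suppose $Z_\nu\ne\emptyset$. Then $\sigma$ is legal and $x_k\in W_\nu$ for all $k\ge N$. Hence $\bar x\in W_\nu$, so $U_\sigma$ meets $Y$. Lemma 3.3(ii) gives

$$Z_\nu\subset Z_\sigma\times\mathbb R^2\subset\Gamma_G.$$

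Since $\inf_{k\ge N}u_k\le f^*$, Lemma 2.1 gives $Z_\nu\subset\Gamma_F$.

*Some $Z_\nu$ is nonempty.* Let $\bar\xi\in Y$ be the $X$-component of $\bar x$. By Lemma 3.3(i), $\bar\xi\in Z_\sigma$ for some legal $\sigma$. Choose a rational $\theta\in(-1,1)$ with $\varphi_\sigma(\bar\xi,\pm1,\theta)<0$. The sequence $\{x_k\}$ is bounded and $\varphi_\sigma$ is weakly continuous. So, if $N$ is large enough, $x_k\in W_\nu$ and $u_k\ge f^*$ for all $k\ge N$. For this guess, $\bar x\in Z_\nu$.

Now enumerate the guesses. At step $n$, take the first guess $\nu$ among the first $n$ for which $Z_{\nu,n}\ne\emptyset$, and output $B_n=\overline{\operatorname{conv}}\,Z_{\nu,n}$. If there is none, output $\{0\}$.

By compactness, a guess with $Z_\nu=\emptyset$ has $Z_{\nu,n}=\emptyset$ for large $n$. So the selected guess is eventually the first $\nu$ with $Z_\nu\ne\emptyset$. From then on the sets $B_n$ decrease, and by (2.2) their intersection is $\overline{\operatorname{conv}}\,Z_\nu\subset\Gamma$. The last assertion follows from Proposition 2.1(ii). □

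**Remark 3.2.** Methods that use random bits and converge weakly almost surely are covered as well. We may assume that one fair bit is read per round. Let $X_k\rightharpoonup X_\infty\in\Gamma$ be the random outputs, and put $\omega_k=(1+\max_{i\le k}\|X_i\|)^{-1}$. Then $\omega_k\downarrow\omega>0$ almost surely. By dominated convergence and the convexity of $\Gamma$,

$$\frac{\mathbb E[\omega_kX_k]}{\mathbb E[\omega_k]}\rightharpoonup\frac{\mathbb E[\omega X_\infty]}{\mathbb E[\omega]}\in\Gamma.$$

The left side is a ratio of finite sums, which a deterministic method can compute.

## 4. A step-size rule and the solvability criterion

We return to hierarchical second problems. Fix $\gamma>0$ with $\gamma\|A\|^2\le1$, and put

$$\Omega=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S)),\qquad\Phi=f+\gamma\,g\circ A,\qquad\Phi^*=f^*+\gamma g^*.$$

For a consistent pair, $\min_\Omega\Phi=\Phi^*$ and $\arg\min_\Omega\Phi=\Gamma$.

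The following rule takes summable steps while the objective value is suspiciously low. Otherwise it uses the next term of the harmonic series.

**Algorithm 4.1 (Subgradient splitting with a value test).**

**Initialization:** Take any $x_1\in\mathcal H_1$, and put $k=j=1$.

**Step 1:** Obtain the estimates $u_k$ and $v_k$. If $\Phi(x_k)\ge u_k+\gamma v_k-1/j$, put $\beta_k=1/j$ and increase $j$ by one. Otherwise put $\beta_k=1/k^2$.

**Step 2:** Let $\alpha_k$ be the first of $\beta_k,\beta_k/2,\beta_k/4,\dots$ for which (1.1), with $d_k=g'(SAx_k)$ and $c_k=f'(Ty_k)$, gives

$$\alpha_k\max\big\{\|f'(x_k)\|,\ \|c_k\|,\ \sqrt\gamma\,\|g'(Ax_k)\|,\ \sqrt\gamma\,\|d_k\|\big\}\le\beta_k.\tag{4.1}$$

**Step 3:** Define $x_{k+1}$ by (1.1), increase $k$ by one, and return to Step 1.

**Remark 4.1.** The estimating methods make their own oracle calls. If $x_k$ lies in a bounded set, the maximum in (4.1) is bounded by some $M\ge1$ for all trial steps in $(0,1]$. So Step 2 terminates, with $\alpha_k\ge\beta_k/(2M)$. Also, $\sum\beta_k^2<\infty$ always holds.

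Put $r_k=SAx_k-Ax_k$ and $\rho_k=Ty_k-y_k$. The next inequality is a variant of [14, Lemma 3.1].

**Lemma 4.1.** *For every $p\in\Omega$ and $k\ge1$,*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\tfrac12\big(\gamma\|r_k\|^2+\|\rho_k\|^2\big)+2\alpha_k\big(\Phi(p)-\Phi(x_k)\big)+14\beta_k^2.\tag{4.2}$$

*Proof.* We drop the index $k$. The cutter property and the subgradient inequality give

$$\langle Ax-Ap,r\rangle\le-\|r\|^2,\qquad\langle Ap-Ax,d\rangle\le g(Ap)-g(SAx)+\langle r,d\rangle.$$

Since $y-x=\gamma A^*(r-\alpha d)$, we have $\|y-x\|^2\le\gamma\|r-\alpha d\|^2$. When $\|y-p\|^2$ is expanded, the terms in $\langle r,d\rangle$ cancel, and

$$\|y-p\|^2\le\|x-p\|^2-\gamma\|r\|^2+2\alpha\gamma\big(g(Ap)-g(SAx)\big)+\gamma\alpha^2\|d\|^2.$$

By (2.1) and the subgradient inequality,

$$\|x_{k+1}-p\|^2\le\|y-p\|^2-\|\rho\|^2+2\alpha\big(f(p)-f(Ty)\big)+\alpha^2\|c\|^2.$$

Next, (4.1) yields $\|y-x\|\le\sqrt\gamma\|r\|+\beta$, and therefore

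$$\alpha\gamma\big(g(Ax)-g(SAx)\big)\le\beta\sqrt\gamma\|r\|,\qquad\alpha\big(f(x)-f(Ty)\big)\le\beta\big(\|\rho\|+\sqrt\gamma\|r\|+\beta\big).$$

Combining these estimates, we obtain

$$\|x_{k+1}-p\|^2\le\|x-p\|^2-\gamma\|r\|^2-\|\rho\|^2+2\alpha\big(\Phi(p)-\Phi(x)\big)+4\beta^2+4\beta\sqrt\gamma\|r\|+2\beta\|\rho\|.$$

Finally, use $4\beta\sqrt\gamma\|r\|\le\frac12\gamma\|r\|^2+8\beta^2$ and $2\beta\|\rho\|\le\frac12\|\rho\|^2+2\beta^2$. □

The following theorem needs no condition on $A$.

**Theorem 4.1.** *Let $\mathcal F$ and $\mathcal G$ be estimable, and let $(F,G)\in\mathcal F\times\mathcal G$ be consistent.*

(i) *For every $x_1$, the iterates of Algorithm 4.1 converge weakly to a point of $\Gamma$.*

(ii) *For every $x_0$, the projections of $x_0$ onto $C_n^F(u_n)\cap C_n^G(v_n)$ are defined for large $n$ and converge strongly to $P_\Gamma x_0$.*

*Proof.* (i) Fix $q\in\Gamma$, and let $k$ be so large that $u_k+\gamma v_k\ge\Phi^*$. If the test in Step 1 succeeds, then $\alpha_k(\Phi^*-\Phi(x_k))^+\le\beta_k^2$. If it fails, a subgradient of $\Phi$ at $q$, of norm $L$ say, gives

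$$2\alpha_k(\Phi^*-\Phi(x_k))^+\le2Lk^{-2}\|x_k-q\|\le Lk^{-2}\big(1+\|x_k-q\|^2\big).$$

By (4.2) and Proposition 2.1(iii), the sequence $\|x_k-q\|$ converges, and

$$\sum_k\big(\|r_k\|^2+\|\rho_k\|^2\big)<\infty,\qquad\sum_k\alpha_k\big(\Phi(x_k)-\Phi^*\big)^+<\infty.\tag{4.3}$$

In particular, $\{x_k\}$ is bounded and $y_k-x_k\to0$. By the demiclosed principle, all weak cluster points lie in $\Omega$. Weak lower semicontinuity then gives $\liminf\Phi(x_k)\ge\Phi^*$.

Since $u_k+\gamma v_k\to\Phi^*$, the test cannot fail forever with a fixed $j$. Hence $\sum\beta_k=\infty$, and $\sum\alpha_k=\infty$ by Remark 4.1. Now (4.3) gives $\liminf\Phi(x_k)=\Phi^*$. So at least one weak cluster point lies in $\Gamma$.

Suppose that some weak cluster point $p\in\Omega$ lies outside $\Gamma$. Put $\bar p=P_\Gamma p$ and

$$\psi(x)=\frac{\langle x-\bar p,\,p-\bar p\rangle}{\|p-\bar p\|^2}.$$

Then $\psi\le0$ on $\Gamma$ and $\psi(p)=1$. Consequently $\liminf\psi(x_k)\le0$ and $\limsup\psi(x_k)\ge1$.

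Let $\Lambda=\{k:\psi(x_k)\ge1/4\}$. No weak cluster point along $\Lambda$ lies in $\Gamma$, so $\liminf_{k\in\Lambda}\Phi(x_k)>\Phi^*$. By (4.3), $\sum_{k\in\Lambda}\alpha_k<\infty$.

Take an arbitrarily large $m$ with $\psi(x_m)\ge3/4$, and let $n$ be the first later index outside $\Lambda$. Sum (4.2) for $p$ over $m\le k<n$. Since $\Phi(x_k)$ is bounded, this gives

$$\|x_n-p\|^2-\|x_m-p\|^2\le o(1)\qquad(m\to\infty).$$

On the other hand,

$$\|x-p\|^2=\|x-\bar p\|^2+(1-2\psi(x))\|p-\bar p\|^2,$$

and $\|x_k-\bar p\|$ converges. So the same difference is at least $\|p-\bar p\|^2-o(1)$, a contradiction. All weak cluster points therefore lie in $\Gamma$, and Proposition 2.1(i) applies.

(ii) For large $n$ the intersection contains $\Gamma$, so the projection $p_n$ satisfies $\|p_n-x_0\|\le\operatorname{dist}(x_0,\Gamma)$. Every weak cluster point of $\{p_n\}$ lies in $C_m^F(f^*+\varepsilon)\cap C_m^G(g^*+\varepsilon)$ for all $m$ and all $\varepsilon>0$. By Lemma 2.1 it lies in $\Gamma$, and hence it equals $P_\Gamma x_0$. Thus $p_n\rightharpoonup P_\Gamma x_0$, and the norm bound makes the convergence strong. □

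By Example 2.1, Theorem 4.1 applies under (1.2) alone. We now show that, for compact $A$ and under Assumption 3.1, its hypothesis on $\mathcal G$ cannot be weakened by any choice of method.

**Theorem 4.2.** *Let $A$ be compact. Let $\mathcal G$ be any class of second problems $(S,g)$ satisfying Assumption 3.1, which is automatic if $\dim\ker A\ge2$. The following statements are equivalent.*

(a) *Some method converges weakly on $\mathcal F_0\times\mathcal G$.*

(b) *$\mathcal G$ is estimable.*

(c) *For every estimable $\mathcal F$, the step sizes in (1.1) can be chosen, with finitely many oracle calls per iteration, so that the iteration converges weakly on $\mathcal F\times\mathcal G$ from every starting point.*

(d) *For every estimable $\mathcal F$ and every $x_0$, some method converges strongly to $P_\Gamma x_0$ for all consistent pairs in $\mathcal F\times\mathcal G$.*

*Proof.* Theorem 4.1 shows that (b) implies (c) and (d). Each of these implies (a), since $\mathcal F_0$ is estimable.

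Assume (a). Apply Theorem 3.1 with $\mathcal F=\mathcal F_0$, and run the resulting method on $F=(I,0)$. This uses only the oracle of $G$. It produces sets $B_n$ that eventually decrease to a nonempty subset of $\Gamma_G$. Since $A$ is compact, $g\circ A$ is weakly continuous on bounded sets. By (2.2),

$$m_n:=\max_{B_n}g\circ A\quad\text{eventually decreases to }g^*.\tag{4.4}$$

Choose a finite $n^{-2}$-net $N_n\subset A(B_n)$ of the compact set $A(B_n)$, and output

$$v_n=\max_{y\in N_n}g(y)+\frac1n.$$

The function $g$ has a Lipschitz constant $L$ on the bounded set $\bigcup_nA(B_n)$. For $n\ge L$ we have $m_n\le v_n\le m_n+1/n$. This proves (b). □

## 5. Examples

We first check that the criterion covers the customary regularity hypotheses. The same statements for first problems are obtained by taking $A=I$.

**Proposition 5.1.** *Put $D=A^{-1}(\operatorname{Fix}(S))$ and $r(x)=\|Ax-SAx\|$. Each of the following classes is estimable:*

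(i) *all second problems for which $D$ has an interior point;*

(ii) *all second problems such that, on each ball, $\operatorname{dist}(x,D)\le c\,r(x)^\kappa$ for some unknown $c,\kappa>0$;*

(iii) *all second problems, provided that $A$ has rank at most one.*

*Proof.* Outputs that are undefined or infinite at early steps are replaced by $0$.

(i) Output $\min\{g(Aa_i):i\le n,\ a_i\in D\}$. The interior of $D$ is dense in $D$, so these numbers decrease to $g^*$.

(ii) For $R,N\in\mathbb N$, let $m(R)=\inf\{g(Ax):x\in D,\ \|x\|\le R\}$, and put

$$\begin{aligned}\underline v_n&=\inf\{v:C_n^G(v)\text{ contains a point of norm at most }R\},\\ \overline v_n&=\min\{g(Aa_i)+Nr(a_i)^{1/N}:i\le n,\ \|a_i\|\le R+1\}.\end{aligned}$$

Lemma 2.1 and weak compactness give $\underline v_n\uparrow m(R)$. The numbers $\overline v_n$ decrease. Their limit is at most $m(R+1)$, because $r$ is continuous at the points of $D$.

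Enumerate the pairs $(R,N)$, and discard a pair once $\overline v_n<\underline v_n$. At step $n$, output $\overline v_n$ for the first surviving pair among the first $n$.

For a pair that is never discarded,

$$m(R)\le\lim\overline v_n\le m(R+1)\le m(R),$$

and this common value is finite. By convexity it equals $g^*$. Such a pair exists. Indeed, take $R$ at least the norm of a solution. The error bound and the Lipschitz continuity of $g\circ A$ on bounded sets give $g(Ax)+Nr(x)^{1/N}\ge g^*$ for $\|x\|\le R+1$, once $N$ is large.

(iii) If $A=0$, output $g(0)$. Otherwise $\operatorname{Ran}(A)\cap\operatorname{Fix}(S)$ is a closed interval in a line. Once two distinct points $Aa_i$ have been found in it, use (i). Until then, output the larger value of $g$ at the endpoints of the interval $A(C_n^G(+\infty))$. If the switch never occurs, the feasible interval is a single point. By Lemma 2.1, these intervals then shrink to that point. □

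Next we construct a class that is not estimable. Let $\mathcal S$ consist of the closed convex sets $\Sigma\subset\mathbb R^3$ whose trace on the plane $p_3=0$ is a segment $[0,\mu]\times\{\theta\}$, with $\mu\in[\frac12,1]$ and $\theta\in[0,1]$. Put $h(p_1,p_2)=(p_1-2)^2+p_2^2$. The minimum of $h$ on the trace is $h(\mu,\theta)$.

**Lemma 5.1.** *No method with access to $P_\Sigma$ outputs, for every $\Sigma\in\mathcal S$, numbers $v_k\to h(\mu,\theta)$ that are eventually at least $h(\mu,\theta)$.*

*Proof.* Suppose that such a method exists. We answer its calls while shrinking a closed convex set $\Sigma$, starting from $[0,1]^2\times[0,\infty)$. At all times the trace of $\Sigma$ is a nondegenerate rectangle $[0,\mu]\times J$. All earlier answers lie in $\Sigma$ and have $p_3>0$.

To *cut down to* a smaller rectangle $R$, replace $\Sigma$ by

$$\Sigma^\varepsilon=\Sigma\cap\{p:p_3\ge\varepsilon\operatorname{dist}((p_1,p_2),R)\}.$$

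The new trace is $R$. For small $\varepsilon>0$ the earlier answers remain in the set, so they remain the projections of the earlier questions. As $\varepsilon\downarrow0$, the sets $\Sigma^\varepsilon$ increase and their union is dense in $\Sigma$. Hence $P_{\Sigma^\varepsilon}q\to P_\Sigma q$ for every $q$.

Given a question $q$, choose a nondegenerate compact interval $J'\subset J$, at most half as long, that omits the second coordinate of $P_\Sigma q$. Cut down to $[0,\mu]\times J'$, with $\varepsilon$ so small that the second coordinate of the new projection also lies outside $J'$. This projection has $p_3>0$, and we return it.

In any infinite play with $\mu\ge1/2$ throughout, the intersection of the successive sets belongs to $\mathcal S$ and is consistent with all the answers.

Put $\mu_j=\frac12+2^{-j}$. In stage $j$ we play with $\mu=\mu_j$. If this stage lasted forever, the intervals would shrink to a point $\theta$, and $v_k$ would tend to $h(\mu_j,\theta)<h(\mu_{j+1},\theta)$. So some round $k$ of the stage satisfies

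$$v_k<\min_{\theta'\in J}h(\mu_{j+1},\theta')$$

for the current interval $J$. At that round, cut down to $[0,\mu_{j+1}]\times J$ and begin stage $j+1$.

The final set has $\mu=1/2$, and its optimal value exceeds $v_k$ at the end of every stage. This is a contradiction. □

**Theorem 5.1.** *Let $\dim\mathcal H_1\ge4$, and let $\mathcal F$ be the class of all first problems $(P_C,f)$.*

(i) *If $\mathcal G$ is the class of all second problems $(P_Q,g)$, then a weakly convergent method on $\mathcal F\times\mathcal G$ exists if and only if $A$ is surjective or has rank at most one.*

(ii) *If $\mathcal G$ is the class of all second problems $(S,g)$, then such a method exists if and only if $A$ has rank at most one.*

*In the positive cases both conclusions of Theorem 4.1 hold.*

*Proof.* If $A$ is surjective, then $g(P_QAx)\ge g^*$ for all $x$. So the positive cases follow from Example 2.1, Proposition 5.1(iii) and Theorem 4.1.

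Now let $A$ have rank at least two. Choose orthonormal $b_1,b_2\in\operatorname{Ran}(A)$, and put $\pi y=(\langle y,b_1\rangle,\langle y,b_2\rangle)$. The operator $\pi A$ maps onto $\mathbb R^2$, so its kernel contains a plane $E$. Fix $g=h\circ\pi$. Then $g\circ A$ is weakly continuous. To each $\Sigma\in\mathcal S$ we attach an operator $S$ as follows.

For (i), suppose that $A$ is not surjective. Take a vector outside $\operatorname{Ran}(A)$, subtract its projection onto the finite-dimensional space $\operatorname{span}\{b_1,b_2\}+A(E)$, and normalize. This gives a unit vector $b_3\notin\operatorname{Ran}(A)$ orthogonal to that space. Let $S=P_Q$, where

$$Q=\{p_1b_1+p_2b_2+p_3b_3:p\in\Sigma\}+A(E).$$

A point of $Q$ lies in $\operatorname{Ran}(A)$ exactly when $p_3=0$.

For (ii), let $S_0(p_1,p_2)$ consist of the first two coordinates of $P_\Sigma(p_1,p_2,0)$. This operator is firmly nonexpansive. Its fixed point set is the trace of $\Sigma$. Indeed, if $P_\Sigma(p_1,p_2,0)=(p_1,p_2,p_3)$, testing the projection inequality at a point of the trace gives $p_3^2\le0$. Let $S$ act as $S_0$ on $\operatorname{span}\{b_1,b_2\}$ and as the identity on the orthogonal complement.

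In both cases one call to $P_\Sigma$ evaluates $S$, the optimal value is $g^*=h(\mu,\theta)$, and $\Gamma_G+E=\Gamma_G$. Suppose that a weakly convergent method exists. Apply Theorem 3.1 to $\mathcal F_0$ and this subclass, and run the resulting method on $F=(I,0)$. Since $g$ is fixed and known, the numbers $m_n$ in (4.4) can be output directly. They eventually decrease to $h(\mu,\theta)$, contradicting Lemma 5.1. □

**Example 5.1.** Take $A:\mathbb R^4\to\mathbb R^3$ with $Ax=(x_1,x_2,0)$, and put

$$S=P_\Sigma\quad(\Sigma\in\mathcal S),\qquad g(y)=\|y-(2,0,0)\|^2.$$

Let $F$ range over $\mathcal F_0$. The first problem is solved by the subgradient method. The second is a best approximation problem, which is solved by Halpern's iteration [16] applied to $S_0$. Nevertheless, Lemma 5.1 and Theorem 4.2 show that no method converges on all the consistent split problems. Here the obstruction comes from the coupling alone.

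**Remark 5.1.** Assumption 3.1 cannot be omitted from either main theorem.

For Theorem 4.2, take $A=I$ on $\mathbb R^2$ and the class of problems $(S_0,h)$. Halpern's iteration converges to the only point of $\Gamma_G$, so (a) holds. By Lemma 5.1, (b) fails.

For Theorem 3.1, take $\mathcal H_1=\ell^2$, let $\Gamma_G$ be a single point, and let the oracle list a sequence converging weakly to it. Copying the list is a weakly convergent method. A strongly convergent method would be defeated by listing the first basis vector until the output is within $1/2$ of it, then the second, and so on. That list converges weakly to $0$, while the outputs do not converge to $0$ in norm.

## 6. Conclusion

Suppose that $\dim\ker A\ge2$ and that the first problem ranges over an estimable class containing $\mathcal F_0$. We have shown that weak and strong solvability of a split problem then coincide. If $A$ is also compact and the second problems are hierarchical, both are equivalent to an asymptotic form of hypothesis (1.2). Under these assumptions no deterministic oracle method converges on a class on which the subgradient-splitting iteration cannot be made to converge.

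We have not decided the case of a one-dimensional kernel. For noncompact $A$ and a general class of second problems, we have proved only that estimability is sufficient. The results concern the existence of convergent methods and give no complexity bounds.

## References

[1] Ansari, Q. H., Nimana, N. and Petrot, N., *Split hierarchical variational inequality problems and related problems*, Fixed Point Theory Appl., **2014**, 2014:208

[2] Attouch, H. and Czarnecki, M.-O., *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations, **248** (2010), 1315–1344

[3] Bauschke, H. H. and Combettes, P. L., *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264

[4] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017

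[5] Blum, L. and Blum, M., *Toward a mathematical theory of inductive inference*, Information and Control, **28** (1975), 125–155

[6] Boţ, R. I., Chenchene, E., Csetnek, E. R. and Hulett, D. A., *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819

[7] Brattka, V., de Brecht, M. and Pauly, A., *Closed choice and a uniform low basis theorem*, Ann. Pure Appl. Logic, **163** (2012), 986–1008

[8] Censor, Y. and Elfving, T., *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239

[9] Censor, Y., Gibali, A. and Reich, S., *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59** (2012), 301–323

[10] Censor, Y. and Segal, A., *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600

[11] Combettes, P. L., Quasi-Fejérian analysis of some optimization algorithms. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 115–152

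[12] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983

[13] Neumann, E., *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11** (2015), No. 4; arXiv:1506.05127

[14] Nimana, N. and Petrot, N., *Subgradient algorithm for split hierarchical optimization problems*, Carpathian J. Math., **34** (2018), No. 3, 391–399

[15] Polyak, B. T., *A general method of solving extremum problems*, Soviet Math. Dokl., **8** (1967), 593–597

[16] Wittmann, R., *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491

[17] Yamada, I., The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 473–504

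[18] Zhang, H., Chen, L., Xu, J. and Zhang, J., *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530
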